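# WASSERSTEIN SINGULAR VECTORS WITH VANISHING SPREAD AND VANISHING CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small spread in the Wasserstein singular vector (WSV) metric has been proposed as a label-free certificate of an interpretable feature geometry. We ask when it implies that the features are selective for some covariate of the samples. For $\varepsilon\le1/2$ and $n$ at least a fixed power of $1/\varepsilon$, we construct open sets of positive matrices with at most $n$ rows and columns and with maximal correlation at most $\varepsilon$. Every positive WSV pair of these matrices has relative spread $O(\sqrt{\log(1/\varepsilon)/\log n})$. Their features are thus nearly points in the WSV metric and nearly maximally spread in every Euclidean embedding of the samples. The bound is optimal up to a constant among pairs whose squared sample distance is a metric, and almost every matrix has such a pair. For these pairs the certificate forces correlation when the relative spread is far below $1/\sqrt{\log n}$, and forces none when it is far above. Sparsity cannot improve the exponent: for fixed $\varepsilon$, binary matrices with boundedly many ones in each row and column reach correlation $\varepsilon$ at squared relative spread $(\log n)^{-1+\varepsilon}$.

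## 1 INTRODUCTION

A place cell is interpretable because its firing says something about a covariate, the position of the animal. Without labels one may try to recognize such features from the activation matrix alone. The WSV problem of Huizing et al. (2022) supplies a metric for this purpose. It asks for distances between samples and between features, each of which is the transport distance over the other.

Anonymous (2026) proves that such a pair exists for almost every matrix, and that its two sides are close in Gromov–Wasserstein distance when the features have small spread. That paper calls the result metric Dowker duality and proposes small spread as a certificate of interpretability. In its experiments the certificate comes with more than the theorem states: the features are selective for an angle or a time of day, which a Euclidean embedding of the WSV metric reveals.

We determine how far the theorem can be strengthened in this direction. A label-free score cannot name the covariate that the features encode, so we ask only that *some* real function of the samples be correlated with the features. For a general metric, expander graphs show that locality does not imply this. The WSV metric, however, cannot be chosen. It must solve one nonlinear equation for every pair of samples and every pair of features, and one might hope that these equations exclude such examples. We show that they do not.

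Our contributions are:

- A guarantee. If the squared sample distance is a metric and the relative spread is $o(1/\sqrt{\log n})$, the maximal correlation tends to one. This follows from a standard Poincaré argument (Section 2).
- Matching examples, our main result. They attain the trade-off between spread and correlation up to a constant, for correlation bounds between $n^{-c}$ and $1/2$. They form open sets, and the spread is small for every positive WSV pair, so neither a genericity hypothesis nor a rule for selecting a pair removes them (Section 3).
- Examples with bounded row and column supports, whose spread has an exponent arbitrarily close to the optimal one (Section 3).

## 2 SPREAD AND CORRELATION

Let $X$ (samples) and $Y$ (features) be finite sets with at least two elements. A *coupling* is a probability distribution $\pi$ on $X\times Y$ with positive marginals $\mu=\mu_X$ and $\mu_Y$. Its conditionals are $\varphi_x=\pi(x,\cdot)/\mu(x)$ and $\psi_y=\pi(\cdot,y)/\mu_Y(y)$. Let $\mathsf{OT}^v$ be the optimal transport cost for the ground cost $v$. A *positive eigen-pair* consists of metrics $d_X,d_Y$ and a number $\lambda\ge0$ with

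$$\mathsf{OT}^{d_Y^2}(\varphi_x,\varphi_{x'})=\lambda^2d_X(x,x')^2,\qquad \mathsf{OT}^{d_X^2}(\psi_y,\psi_{y'})=\lambda^2d_Y(y,y')^2\tag{1}$$

for all $x,x',y,y'$. We call it *square-metric* if $d_X^2$ is also a metric. Lebesgue-almost-every coupling has a square-metric positive eigen-pair (Anonymous, 2026, Theorem 1).

**Spread.** Let $C=\sum_y\mu_Y(y)\,\psi_y\otimes\psi_y$ be the *pair law*. The *relative spread* $r$ of $\pi$ in $d_X$ is given by

$$r^2=\frac{\langle C,d_X^2\rangle}{\langle\mu\otimes\mu,d_X^2\rangle}.\tag{2}$$

This is the score reported by Anonymous (2026). Theorem 3 of that paper bounds the Gromov–Wasserstein distance between $(X,d_X,\mu)$ and $(Y,\lambda d_Y,\mu_Y)$ by $r$ times the root mean square sample distance.

**Correlation.** The *maximal correlation* $s=s(\pi)\in[0,1]$ (Rényi, 1959) is given by

$$s^2=\max_{f:X\to\mathbb R\text{ nonconstant}}\frac{\operatorname{Var}\mathbb E[f(x)\mid y]}{\operatorname{Var}f(x)},\qquad (x,y)\sim\pi .$$

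It measures what one active feature, drawn in proportion to its activation, reveals about the best possible covariate. If $s$ is small, then every set $A$ of samples satisfies $\sum_y\mu_Y(y)(\psi_y(A)-\mu(A))^2\le s^2/4$. Whatever binary label is put on the samples, most of the feature mass therefore mixes the two classes in almost their overall proportions.

There is also a geometric reading. Evaluate (2) in the distance $\|f(x)-f(x')\|$ of a nonconstant map $f:X\to\mathbb R^m$. By the law of total variance, the smallest possible value of $r^2$, over all $m$ and $f$, is exactly $1-s^2$. So $s$ decides whether the features look localized in any Euclidean picture of the samples.

**Theorem 1 (What spread guarantees).** *Let $\min(|X|,|Y|)\le n$ and $s(\pi)\le\varepsilon$ with $0<\varepsilon<1$, and put*
$$t=\Big\lceil\frac{\log(4n)}{4\log(1/\varepsilon)}\Big\rceil .$$
*Every metric $d_X$ has $r\ge1/(7t)$. If $d_X^2$ is a metric, then $r^2\ge1/(12t)$.*

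The proof is in Section A. The walk from sample to feature to sample mixes in $t$ steps, so a typical distance is at most a constant times $t$ step lengths. The argument makes no use of (1).

## 3 SMALL SPREAD WITHOUT CORRELATION

**Sharpness.** Imposing (1) improves the second bound of Theorem 1 by at most a constant.

**Theorem 2 (Matching examples).** *Let $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-10^4}$. There are sets $X,Y$ with at most $n$ elements and a nonempty open set of strictly positive couplings on $X\times Y$ with the following property. Each coupling in the set has $s\le\varepsilon$, and each of its positive eigen-pairs has*
$$r^2\le10^4\,\frac{\log(1/\varepsilon)}{\log n}.$$

**Corollary 1 (Threshold).** *For $\varepsilon,n$ as in Theorem 2, let $r_*$ be the infimum of $r$ over square-metric positive eigen-pairs of couplings with at most $n$ rows and columns and with $s\le\varepsilon$. Then*
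$$\frac{\log(1/\varepsilon)}{4\log n}\le r_*^2\le10^4\,\frac{\log(1/\varepsilon)}{\log n}.$$
*Moreover, for square-metric positive eigen-pairs of couplings with at most $n$ rows and columns, as $n\to\infty$:*

*(a) if $r\sqrt{\log n}\to0$, then $s\to1$;*

*(b) if $r_n\sqrt{\log n}\to\infty$, there are examples with $r\le r_n$ and $s\to0$.*

**Sparsity.** Sparse autoencoders suggest a further hypothesis, that each sample activates few features. This cannot change the exponent of the threshold, even if each feature also fires on few samples and all activations are equal.

**Theorem 3 (Sparse examples).** *For every $0<\varepsilon\le1/2$ there are a number $\Delta$ and, for arbitrarily large $n$, binary matrices with $n$ rows, fewer than $n$ columns and at most $\Delta$ ones in each row and column, such that the normalized matrix has $s\le\varepsilon$ and a square-metric positive eigen-pair with*
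$$r^2\le(\log n)^{-1+\varepsilon}.$$
*After two zero columns are appended, every neighbourhood of the normalized matrix contains a nonempty open set of strictly positive couplings with $s\le\varepsilon$, all of whose positive eigen-pairs satisfy the same bound.*

**Line codes.** Both theorems use one construction. Fix a prime $Q\ge10^3$ and integers $k\ge200$ and $N$ with $k\sqrt Q\le N\le2k\sqrt Q$. Let $V=\mathbb F_Q^k$, and let $b_1,\dots,b_N\in V$ be the *directions* chosen in Lemma 1. We also need a set $I$ of *indices* and an adjacency relation between $I$ and $[N]=\{1,\dots,N\}$. There are two cases.

- *Dense.* $I$ is one point, adjacent to all of $[N]$. Put $\theta=0$.
- *Sparse.* Let $q-1\equiv1\pmod4$ be a prime with $\theta:=2/\sqrt q\le1/40$. Lubotzky et al. (1988) give $q$-regular Cayley graphs $H_0$ with arbitrarily many vertices $N_0$ and girth at least $\frac23\log_{q-1}N_0$. All eigenvalues of their transition matrices, apart from a simple eigenvalue $1$, have modulus at most $\theta$. Fix $\nu\ge2$ and identify both $I$ and $[N]$ with the $\nu$-tuples of vertices of $H_0$, so that $N=N_0^\nu$. Two tuples are adjacent if they are adjacent in every coordinate. Put $k=\lfloor N/\sqrt Q\rfloor$.

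**Definition 1 (Line code).** The samples are $X=V\times I$. The features are the affine lines in $V$ parallel to some $b_l$. The sample $(z,i)$ activates the lines $z+\mathbb F_Qb_l$ with $l$ adjacent to $i$. The coupling $\pi$ is uniform on these incidences.

The proofs are in Section B. Fourier analysis shows that $s$ is small. To locate the eigen-pair, consider two samples with the same index whose difference involves $m$ directions. A coupled walk can cancel each direction at rate about $1/N$, which suggests a squared distance proportional to $m$. Typical samples differ in order $k$ directions, while samples that share a feature differ in at most one.

The work lies in ruling out better couplings, which might exploit linear relations among the directions. We do this with a strict subsolution of the eigen-equation. The equation may still leave the lengths of the different directions undetermined. Two additional features of small mass force these lengths to be comparable, and this gives the open sets.

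## 4 RELATED WORK

**Wasserstein singular vectors.** The problem is due to Huizing et al. (2022), and its one-sided form for Markov chains to Ollivier (2009) and Völlering (2017). The spread, the pair law and the duality are from Anonymous (2026). That paper observes in experiments that low spread can come with a cut or collapsed version of the intended geometry. Our examples fail for all real covariates at once. We know of no earlier bound relating WSV spread to maximal correlation. Our comparison arguments are in the spirit of nonlinear Perron–Frobenius theory, and the classes of Section B.3 play the role of the critical classes of Akian & Gaubert (2003).

**Expanders and embeddings.** Inequalities like Theorem 1, and the use of expanders to show their sharpness for unrestricted metrics, go back to Leighton & Rao (1999), Linial et al. (1995) and Matoušek (1997). The closest precedent for the dense line code is the quotient of the Hamming cube by a linear code, which Khot & Naor (2006) show is far from $L^1$. Restricting the directions by an expander follows the idea of the zig-zag and semidirect products (Reingold et al., 2002; Alon et al., 2001). What we add is control of the solutions of (1) on these spaces.

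**Curvature.** The coupling that cancels one direction at a time is the usual one on the cube (Ollivier, 2009). Iceland & Samorodnitsky (2018) bound the Ollivier curvature of code quotients from below in the graph metric. Such bounds are upper bounds on transport costs, whereas (1) asks for equality at all distances. Salez (2021) proves that bounded-degree expanders cannot have non-negative curvature in the graph metric. Theorem 3 is consistent with this, since its squared eigen-metric is not the graph metric.

## 5 OUTLOOK

**Theory.** Two gaps remain. For eigen-pairs that are not square-metric, our bounds place the threshold for $r$ only between $1/\log n$ and $1/\sqrt{\log n}$. For bounded supports we do not know whether the factor $(\log n)^\varepsilon$ can be removed.

**Application.** The examples are asymptotic, have large constants, and say nothing against the experiments of Anonymous (2026). They show that agreement of the two WSV geometries and selectivity for a covariate are different properties. The second is easy to check, since $s$ is the second singular value of the matrix $\pi(x,y)/\sqrt{\mu(x)\mu_Y(y)}$, and it could be reported alongside the spread.

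## AI USE STATEMENT

This paper was written by an AI model. The proofs have not been machine-verified.

## A PROOFS FOR SECTION 2

We prove Theorem 1. Let $(x_0,x_1,\dots)$ be the stationary Markov chain with kernel $K(x,x')=\sum_y\varphi_x(y)\psi_y(x')$. Then $(x_0,x_1)$ has law $C$. On $L^2(\mu)$ the operator $K$ is self-adjoint of rank at most $n$, and its eigenvalues on mean-zero functions lie in $[0,\varepsilon^2]$.

*Step 1: mixing.* The $\chi^2$-divergence of the law of $(x_0,x_t)$ from $\mu\otimes\mu$ is the sum of the $2t$-th powers of these eigenvalues. It is at most $n\varepsilon^{4t}\le1/4$. Hence the total variation distance between the two laws is at most $1/4$.

*Step 2: a Poincaré inequality.* Let $f\ge0$ with $\mu(f>0)\le1/2$. Cauchy–Schwarz gives $\operatorname{Var}f\ge\frac12\mathbb Ef^2$. Since $\varepsilon^{2t}\le1/2$, we also have $\mathbb E(f(x_0)-f(x_t))^2\ge\operatorname{Var}f$. This proves
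$$\|f\|_p\le2^{1/p}\,\|f(x_0)-f(x_t)\|_p\tag{3}$$
for $p=2$. Applying that case to the indicators of the sets $\{f>a\}$ and integrating over $a>0$ proves (3) for $p=1$.

*Step 3: distances.* Let $d$ be a metric on $X$, let $p\in\{1,2\}$, and put $a=\|d(x_0,x_1)\|_p$. The triangle inequality gives $\|d(x_0,x_t)\|_p\le ta$. By Markov's inequality and Step 1, the set $\{d\le4^{1/p}ta\}$ has $\mu\otimes\mu$-measure at least $1/2$. So there is a point $o$ for which $f=(d(o,\cdot)-4^{1/p}ta)_+$ satisfies $\mu(f>0)\le1/2$. This function is $1$-Lipschitz, so (3) gives $\|f\|_p\le2^{1/p}ta$. Therefore
$$\|d\|_{L^p(\mu\otimes\mu)}\le2\|d(o,\cdot)\|_p\le2(4^{1/p}+2^{1/p})\,ta .$$
The two claims are the cases $(d,p)=(d_X,2)$ and $(d,p)=(d_X^2,1)$. □

## B PROOFS FOR SECTION 3

Sections B.1–B.5 treat the dense and sparse line codes together and reduce both theorems to finding one function, a *barrier*. Sections B.6 and B.7 construct it. In the sparse case $Q,q,\nu$ are fixed, $N_0$ is sufficiently large, and implied constants may depend on $Q,q,\nu$.

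### B.1 The two-step map

A *cost* is a symmetric function $v\ge0$ on $X\times X$ that vanishes on the diagonal. A *pair* is an element $e=(x,x')$ with $x\ne x'$. Positivity of costs, and minima and maxima of their ratios, refer to pairs.

A *joint step* from $e$ draws $(y,y')$ from a transport plan between $\varphi_x$ and $\varphi_{x'}$. It then draws $e_1=(x_1,x_1')$ from a plan between $\psi_y$ and $\psi_{y'}$. The outcome may lie on the diagonal. Define
$$Tv(e)=\min_{\text{joint steps}}\mathbb E\,v(e_1).$$
The map $T=T_\pi$ is monotone, positively homogeneous and continuous. It preserves pseudometrics, because transport over a pseudometric is a pseudometric.

A positive eigen-pair satisfies $T(d_X^2)=\lambda^4d_X^2$. Conversely, suppose that the $\psi_y$ are distinct and that $v$ is a metric with $Tv=\rho v$ and $\rho>0$. Then
$$d_X^2=v,\qquad d_Y(y,y')^2=\rho^{-1/2}\,\mathsf{OT}^v(\psi_y,\psi_{y'}),\qquad\lambda=\rho^{1/4}\tag{4}$$
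is a square-metric positive eigen-pair.

Changing one marginal by $\delta$ in total variation changes $\mathsf{OT}^v$ by at most $\delta\|v\|_\infty$. Hence $T_\pi v$ is continuous in $\pi$, uniformly over $\|v\|_\infty\le1$.

### B.2 Directions and correlation

Put $R=\lfloor k/10\rfloor$ and $\alpha=3/\sqrt Q$. Let $|z|$ be the least number of directions whose span contains $z$.

**Lemma 1 (Directions).** *There are $b_1,\dots,b_N\in V$, each with first coordinate $1$, such that:*

*(a) every nonzero linear functional vanishes on at most $\alpha N$ of them, so in particular they span $V$;*

*(b) any $2R+6$ of them are linearly independent;*

*(c) at most $Q^{k/2}$ vectors have $|z|\le2R+6$.*

*Proof.* Choose all other coordinates independently and uniformly. A nonzero functional vanishes on each $b_j$ independently, with probability at most $1/Q$. It vanishes on at least $m_0=\lceil\alpha N\rceil\ge3k$ of them with probability at most $(3N/(m_0Q))^{m_0}\le Q^{-3k/2}$. So (a) fails with probability at most $Q^{-k/2}$.

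Let $m=2R+6$, so that $k/5\le m\le k/4$. The number of vectors in $\mathbb F_Q^N$ with at most $m$ nonzero entries is at most
$$\binom NmQ^m\le(30Q^{3/2})^m\le Q^{2m}\le Q^{k/2}.$$
This gives (c). Each such nonzero vector is a linear relation among the $b_j$ with probability at most $Q^{1-k}$. So (b) fails with probability at most $Q^{1-k/2}$, and the two failure probabilities sum to less than one. □

The line code has uniform marginals and distinct columns. One step from $(z,i)$ chooses a uniform neighbour $l$ of $i$. It then independently chooses a uniform $a\in\mathbb F_Q$ and a uniform neighbour $i_1$ of $l$, and moves to $(z+ab_l,i_1)$. In a joint step we write $l',a',i_1'$ for the choices of the second sample.

**Lemma 2 (Correlation).** *The line code has $s\le\sqrt\alpha+\theta$.*

*Proof.* Expand a mean-zero function as $\sum_\chi\chi(z)g_\chi(i)$ over the additive characters of $V$. Conditional expectation given the feature commutes with translations, so the images of different terms are orthogonal. It suffices to bound each term.

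On a line $z+\mathbb F_Qb_l$, the image of $\chi g$ is zero unless $\chi(b_l)=1$. In that case it is $\chi(z)$ times the average of $g$ over the neighbours of $l$. If $\chi$ is nontrivial, the constant part of $g$ contributes norm at most $\sqrt\alpha\|g\|$ by Lemma 1(a), and the mean-zero part contributes at most $\theta\|g\|$. If $\chi$ is trivial, $g$ has no constant part. □

For $e=((z,i),(z',i'))$ put $|e|=|z'-z|$. If $|e|\le R+3$, then by Lemma 1(b) the vector $z'-z$ has a unique expansion in at most $R+3$ directions. Let $D(e)$ be its support. A joint step adds $a'b_{l'}-ab_l$ to $z'-z$, so it changes $|e|$ by at most $2$. We use the following consequence repeatedly.

> **(∗)** If $|e|\le R+1$, then $D(e_1)$ agrees with $D(e)$ outside $\{l,l'\}$. Conditionally on any values $l\ne l'$, each of $l,l'$ belongs to $D(e_1)$ with probability $1-1/Q$.

### B.3 Elementary pairs

**Lemma 3 (Survival of one direction).** *There are $\rho=1-\kappa$ with $0.95\le\kappa N\le1$ and functions $h_j:I\to[0.95,1.05]$, $j\in[N]$, such that a step from the index $i$ satisfies*
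$$\mathbb E\big[\mathbf 1_{l\ne j}\,h_j(i_1)\big]=\rho h_j(i),\qquad\mathbb E\,h_j(i_1)=\rho h_j(i)+\kappa N\Pr(l=j).\tag{5}$$
*Moreover, $B:=\max_i\sum_j|h_j(i)-1|=O(\log N)$.*

*Proof.* In the dense case take $h_j=1$ and $\kappa=1/N$.

In the sparse case let $P$ be the symmetric transition matrix of the graph of tuples. Its norm on mean-zero vectors is at most $\theta$. Let $p$ be its $j$-th column. The first equation of (5) says $(P^2-pp^{\mathsf T})h_j=\rho h_j$. This matrix is symmetric with nonnegative entries. Let $\rho$ be its largest eigenvalue, and let $h_j$ be a nonnegative eigenvector of mean one. By vertex-transitivity $\rho$ does not depend on $j$. Testing on the constant vector gives $\kappa\le1/N$.

Summing the entries of the eigen-equation gives $\langle p,h_j\rangle=\kappa N$. This proves the second equation of (5), and it gives
$$h_j-1=-\kappa N\,(\rho-P^2)^{-1}(p-1/N),$$
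with the inverse taken on mean-zero vectors. In the unnormalized Euclidean norm, $\|p-1/N\|\le\theta$. Hence $\|h_j-1\|\le\theta/(\rho-\theta^2)\le0.05$. This proves the bounds on $h_j$, and also $\kappa N=\langle p,h_j\rangle\ge0.95$. Expanding the inverse in a geometric series gives
$$\sum_j|h_j(i)-1|\le\sum_{t\ge0}\rho^{-t-1}\sum_j\big|P^{2t+1}(i,j)-\tfrac1N\big|\le\sum_{t\ge0}\rho^{-t-1}\min\{2,\sqrt N\theta^{2t+1}\}=O(\log N).\qquad□$$

Call $e$ *aligned* if $i=i'$, and *misaligned* otherwise. Call it *elementary* if it is aligned and $|e|=1$. Let $S$ be the set of elementary pairs. For $e\in S$ with $D(e)=\{j\}$, put $h(e)=h_j(i)$.

The *parallel step* from such a pair takes $l'=l$ and $i_1'=i_1$. If $l\ne j$, it takes $a'=a$. If $l=j$, the two lines coincide and it sends both samples to the same point. Let $\Gamma$ be the matrix of its transition probabilities within $S$. Reversing a step shows that $\Gamma$ is symmetric, and (5) gives $\Gamma h=\rho h$. A *class* is a connected component of $\Gamma$.

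**Lemma 4 (Optimality of the parallel step).** *On $S$, every cost satisfies $Tv\le\Gamma v$. If $v\ge1.3$ on all pairs outside $S$, then $Tv\ge\Gamma\min\{v,1.2\}$ on $S$.*

*Proof.* The first claim holds because the parallel step is a joint step. For the second, let $z'-z=cb_j$ with $c\ne0$. Let $y_l,y_l'$ be the lines through $z,z'$ in direction $b_l$. Let $m_l\le1.2$ be the mean of $\min\{v,1.2\}$ after the parallel step, given $l$. It suffices to show that
$$\mathsf{OT}^v(\psi_{y_l},\psi_{y'_{l'}})\ge m_l\quad\text{for all neighbours }l,l'\text{ of }i.\tag{6}$$
Since $m_j=0$, assume $l\ne j$.

If $l'=l$, the outcome is never diagonal. It is elementary only when $a'=a$ and $i_1'=i_1$, and every other outcome costs at least $1.3$. This gives (6).

If $l'\ne l$, the new difference is $cb_j+a'b_{l'}-ab_l$. It involves at least two directions unless $a=0$ or $a'=-c$. So the cost is at least $1.3(1-2/Q)\ge1.2$. □

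### B.4 A ceiling

**Lemma 5 (Ceiling).** *There is a cost $w$ such that:*

*(a) $w=h$ on $S$, $w\ge0.95$ on all pairs, and $Tw\le\rho w$;*

*(b) if a cost $v$ satisfies $Tv=\rho v$ and $\max v/w=1$, then $v=h$ on some class;*

*(c) $\langle C,w\rangle\le1$ in the dense case, and $\langle C,w\rangle=O(N_0\log N_0)$ in the sparse case.*

*Proof. Aligned pairs.* Put
$$w(e)=\min\Big\{\sum_{j\in J}h_j(i):\ z'-z\in\operatorname{span}(b_j:j\in J)\Big\}.$$
Then $0.95\le w(e)\le1.05|e|$. On $S$ we have $w=h$, since a set with two or more elements costs at least $1.9$.

Fix a minimizing $J$, write $z'-z=\sum_{j\in J}c_jb_j$, and put $c_j=0$ outside $J$. Take the joint step $l'=l$, $i_1'=i_1$, $a'=a-c_l$. It cancels the direction $l$, so (5) gives
$$\mathbb E\,w(e_1)\le\mathbb E\sum_{j\in J\setminus\{l\}}h_j(i_1)=\rho w(e).\tag{7}$$

*Misaligned pairs.* These occur only in the sparse case. Couple the two walks $i,l,i_1,\dots$ and $i',l',i_1',\dots$ so that in each coordinate they move independently until they meet, and together afterwards. Choose $a,a'$ independently. Let $\tau$ be the number of joint steps until the indices agree.

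After $m=\lceil\log N_0\rceil$ joint steps, two independent walks on $H_0$ are at the same vertex with probability at least $1/N_0-\theta^{4m}\ge1/(2N_0)$. Hence $\Pr(\tau>t)\le2\nu\exp(-t/(2mN_0))$. Since $\kappa\le N_0^{-2}$, the quantity
$$w(e):=1.05\,\mathbb E\big[\rho^{-\tau}(|e|+3\tau)\big]$$
is finite. It is at least $3$, and it is $O(N_0\log N_0)$ when $|e|\le1$. One step lowers $\tau$ by one and raises $|e|$ by at most two. Using $w(e_1)\le1.05|e_1|$ for aligned outcomes, we obtain
$$\mathbb E\,w(e_1)\le1.05\,\mathbb E\big[\rho^{1-\tau}(|e|+3\tau-1)\big]<\rho w(e).\tag{8}$$
This proves (a). Samples that share a feature have $|e|\le1$, which proves (c).

*The maximum principle.* Let $v$ be as in (b), and let $v(e)=w(e)$. For the step chosen above,
$$\rho w(e)=Tv(e)\le\mathbb E\,v(e_1)\le\mathbb E\,w(e_1)\le\rho w(e).$$
By (8) the pair $e$ is aligned. By (7), every outcome of positive probability has $v(e_1)=w(e_1)=\sum_{j\in J\setminus\{l\}}h_j(i_1)$. If $J\setminus\{l\}$ is nonempty, then $e_1$ is therefore a pair with minimizing set $J\setminus\{l\}$, and the argument can be repeated there. The bipartite graph between $I$ and $[N]$ is connected, so some sequence of steps reduces $J$ to one element. This gives an elementary pair with $v=w=h$. Repeating the argument with parallel steps extends the equality to its class. □

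### B.5 From a barrier to eigen-pairs

**Definition 2 (Barrier).** A *barrier* is a cost $u$ with $u=h$ on $S$, such that $u\ge1.3$ and $Tu>\rho u$ on all other pairs.

By Lemma 4, a barrier satisfies $Tu=\rho u$ on $S$. Put
$$\Lambda=\frac{\langle C,w\rangle}{\langle\mu\otimes\mu,u\rangle}.$$

**Proposition 1 (An exact eigen-pair).** *If $u$ is a barrier, the line code has a square-metric positive eigen-pair with $u\le d_X^2\le w$. In particular, $r^2\le\Lambda$.*

*Proof.* Let $\bar w$ be the shortest-path metric of $w$, which is the largest pseudometric below $w$. By Lemma 5(a), it is positive and equals $h$ on $S$. The pseudometric $T\bar w$ lies below $Tw\le\rho w$, so $T\bar w\le\rho\bar w$.

Let $A=\min\bar w/u$ be attained at $e$. Then $\rho Au(e)\ge T\bar w(e)\ge A\,Tu(e)$. This forces $e\in S$, so $A=1$ and $u\le\bar w$.

The metrics $\rho^{-t}T^t\bar w$ decrease with $t$. They stay above $u$, since $Tu\ge\rho u$. Their limit $v$ is a metric with $Tv=\rho v$ and $u\le v\le w$. Now apply (4). □

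**Proposition 2 (An open set).** *Suppose that $u$ is a barrier, and let $\eta>0$. Within total variation $\eta$ of $\pi$ there is a nonempty open set of strictly positive couplings on $X\times(Y\sqcup\{+,-\})$ that have $s\le s(\pi)+\eta$ and all of whose positive eigen-pairs have $r^2\le3\Lambda$.*

*Proof.* The line code is fixed throughout this proof, and asymptotic notation refers to $\delta\to0$.

*Step 1: two additional features.* Let $f(z,i)=\chi(z_1)$, where $\chi$ is the quadratic character of $\mathbb F_Q$ and $z_1$ is the first coordinate of $z$. This function has mean zero. Define
$$\pi_\delta(x,y)=(1-\delta)\pi(x,y),\qquad\pi_\delta(x,\pm)=\tfrac\delta2\,\mu(x)\big(1\pm\delta f(x)\big).$$
The old columns keep their conditionals, and $\psi_\pm=(1\pm\delta f)\mu$. Write $T_\delta=T_{\pi_\delta}$. Then $\|T_\delta v-Tv\|_\infty\le2\delta\|v\|_\infty$ and $s(\pi_\delta)^2\le s(\pi)^2+\delta$.

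Put $g(x,x')=\frac12|f(x)-f(x')|$ and $G(v)=\mathsf{OT}^v(\psi_+,\psi_-)$. The two new conditionals are at total variation distance $\delta(1-1/Q)$, so
$$\tfrac\delta2\min v\le G(v)\le\delta\|v\|_\infty.\tag{9}$$
Use the parallel step on the old features, and move mass $\delta^2g$ between the new ones. This gives, for every cost,
$$T_\delta v\le(1-\delta)\Gamma v+\delta^2G(v)\,g\quad\text{on }S.\tag{10}$$
If $u\le v\le2w$ and $\delta$ is small, we also have
$$T_\delta v\ge(1-\delta)\Gamma\min\{v,1.2\}+\delta^2G(v)\,g\quad\text{on }S.\tag{11}$$
To see this, let $y$ be a line through $z$. A plan between $\psi_y$ and $\psi_\pm$ can produce a diagonal or elementary outcome only if the second point $z'$ has $|z'-z|\le2$. By Lemma 1(c), this has probability at most $2Q^{-k/2}$. So $\mathsf{OT}^v(\psi_y,\psi_\pm)\ge1.2\ge G(v)$. Together with (6), this shows that mass starting at the line $y_l$ costs at least $m_l$ per unit, wherever it goes. In addition, mass at least $\delta^2g$ must leave one of the new features, at a cost of at least $G(v)$ per unit. This proves (11).

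*Step 2: all classes receive almost the same forcing.* Fix $i$ and $j$, and choose a neighbour $l\ne j$ of $i$. A class that contains a pair with index $i$ and difference $cb_j$ contains all its translates by $\mathbb F_Qb_l$. Each class is partitioned into such families. On one family $h$ is constant, $z_1$ runs through $\mathbb F_Q$, and $z_1'-z_1=c\ne0$. The standard identity $\sum_a\chi(a)\chi(a+c)=-1$ gives $\sum_a|\chi(a)-\chi(a+c)|=Q+1$. So $g$ has mean $\bar g=(Q+1)/(2Q)$ on every family, and every class $E$ satisfies
$$\frac{\bar g}{1.05}\le\gamma(E):=\frac{\sum_Ehg}{\sum_Eh^2}\le\frac{\bar g}{0.95}.\tag{12}$$

*Step 3: the open set.* Let $\mathcal U_\delta$ consist of the strictly positive couplings in a small open ball about $\pi_\delta$. Choose the ball so that every $\pi'\in\mathcal U_\delta$ satisfies
$$\|T_{\pi'}v-T_\delta v\|_\infty\le\delta^4\|v\|_\infty\quad\text{for all costs }v,$$
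and so that $\pi'$, its pair law and its maximal correlation are within $\delta$ of those of $\pi_\delta$.

Let $v$ be a positive cost with $T_{\pi'}v=\rho'v$. Put $A=\min v/u$ and $M=\max v/w$. We claim that $M\le2A$ once $\delta$ is small, for all such $\pi'$ and $v$. The claim gives $Au\le v\le2Aw$. The proposition then follows from (2), since the pair law and the sample marginal of $\pi'$ tend to $C$ and $\mu$.

*Step 4: two extremal classes.* Suppose that $M>2A$ along a sequence $\delta\to0$. At a minimizer $e$ of $v/u$, monotonicity gives
$$\rho'u(e)\ge T_{\pi'}u(e)=Tu(e)+o(1).$$
At a maximizer of $v/w$, it gives in the same way $\rho'\le\rho+o(1)$. Hence $\rho'\to\rho$. By the strict inequality in Definition 2, the minimizer lies in $S$ for small $\delta$.

Put $v^+=v/M$ and $v^-=\min\{v/A,2w\}$. Then
$$v^+\le w,\qquad u\le v^-\le2w,\qquad v^-\ge2v^+.$$
Pass to a subsequence on which $v^+$ and $v^-$ converge and the minimizer is constant. By Lemma 5(b), $v^+\to h$ on some class $E^+$.

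Let $v_0\ge u$ be the limit of $v^-$. Suppose that $e\in S$ has $v_0(e)=h(e)$, as the minimizer does. For small $\delta$ the truncation at $2w$ is inactive at $e$, so
$$\rho'v^-(e)=T_{\pi'}(v/A)(e)\ge T_{\pi'}v^-(e).\tag{13}$$
Passing to the limit and using Lemma 4 gives
$$\rho h(e)\ge(\Gamma\min\{v_0,1.2\})(e)\ge\Gamma h(e)=\rho h(e).$$
Thus $v_0=h$ at every $\Gamma$-neighbour of $e$. It follows that $v^-\to h$ on a whole class $E^-$, and that (13) holds there.

*Step 5: comparing the classes.* Put $G=G(v^-)$. Then $G(v^+)\le G/2$, and $G\ge\delta/3$ by (9). From (10), (11) and (13),
$$\rho'v^-\ge(1-\delta)\Gamma v^-+\delta^2Gg-O(\delta^4)\quad\text{on }E^-,$$
$$\rho'v^+\le(1-\delta)\Gamma v^++\tfrac12\delta^2Gg+O(\delta^4)\quad\text{on }E^+.$$
Multiply each inequality by $h$ and sum over its class. Since $\Gamma$ is symmetric and $\Gamma h=\rho h$, we obtain
$$\gamma(E^-)-o(1)\le\frac{\rho'-(1-\delta)\rho}{\delta^2G}\le\tfrac12\gamma(E^+)+o(1).$$
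This contradicts (12). □

### B.6 Proof of Theorem 2 and Corollary 1

**Lemma 6 (Dense barrier).** *In the dense case, the cost given on pairs by $u(e)=\frac15(2\min\{|e|,R\}+3)$ is a barrier.*

*Proof.* It equals $1$ on $S$ and is at least $1.4$ on all other pairs. Let $m=|e|\ge2$. If $m\ge R+2$, then $u(e_1)=u(e)>\rho u(e)$ for every outcome.

Otherwise put $D=D(e)$ and condition on $l,l'$. If $l=l'$, then (∗) shows that $u$ falls by at most $\frac25\mathbf 1_{l\in D}$. If $l\ne l'$, each of $l,l'$ that lies in $D$ is removed with probability $1/Q$, and each removal lowers $u$ by at most $1$. In both cases the conditional expected loss is at most $\frac15(\mathbf 1_{l\in D}+\mathbf 1_{l'\in D})$. Both directions are uniform on $[N]$, and $2m<2\min\{m,R\}+3$. Hence
$$Tu(e)\ge u(e)-\frac{2m}{5N}>\Big(1-\frac1N\Big)u(e).\qquad□$$

*Proof of Theorem 2.* Choose a prime $Q$ between $10^3\varepsilon^{-4}$ and $2\cdot10^3\varepsilon^{-4}$. Then $\sqrt\alpha\le\varepsilon/3$ and $Q\le\varepsilon^{-15}$. Put $k=\lfloor\log n/(2\log Q)\rfloor$ and $N=\lceil k\sqrt Q\rceil$. We have $k\ge200$ and $k\ge\log n/(60\log(1/\varepsilon))$.

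With the two additional features, the dense code has $Q^k$ rows and $NQ^{k-1}+2$ columns. Both numbers are at most $Q^{2k}\le n$. By Lemma 1(c), $u=(2R+3)/5\ge k/25$ on at least half of $X\times X$. So $\Lambda\le50/k$ by Lemma 5(c). Lemma 2 and Proposition 2, with $\eta=\varepsilon/3$, give an open set on which $s\le\varepsilon$ and
$$r^2\le\frac{150}k\le9000\,\frac{\log(1/\varepsilon)}{\log n}.\qquad□$$

*Proof of Corollary 1.* Almost every coupling in the open set of Theorem 2 has a square-metric positive eigen-pair. This gives the upper bound. The lower bound follows from Theorem 1, since
$$12t\le18+\frac{3\log n}{\log(1/\varepsilon)}\le\frac{4\log n}{\log(1/\varepsilon)}.$$
For (a), if $s\le\varepsilon<1$ along a subsequence, then Theorem 1 bounds $r^2\log n$ away from zero there. For (b), apply Theorem 2 with $\log(1/\varepsilon)=10^{-4}\min\{r_n^2,1\}\log n$, which tends to infinity. □

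### B.7 Proof of Theorem 3

We now work in the sparse case, where $R=\Theta(N)$ and $R\le N/300$. The new difficulty is that a joint step may separate the two indices and remove directions at two places at once. We show that separation persists, and that it creates directions faster than it removes them.

Distinct vertices of $H_0$ have at most one common neighbour, because the girth exceeds $4$. So every joint step satisfies
$$\Pr(l=l')\le1/q\ \text{ if }i\ne i',\qquad\Pr(i_1=i_1'\mid l,l')\le1/q\ \text{ if }l\ne l'.\tag{14}$$
Let $\omega(e)=1-2^{-m}$, where $m$ is the largest $H_0$-distance between corresponding coordinates of $i$ and $i'$. Thus $\omega=0$ if $e$ is aligned, and $\omega\ge1/2$ otherwise.

**Lemma 7 (Misalignment persists).** *There is $c>0$ such that every joint step from a misaligned pair satisfies*
$$\mathbb E\,\omega(e_1)\ge\omega(e)+2^{-5}\Pr(i_1=i_1')-O(N^{-c}).$$

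*Proof.* Let $g_0$ be the girth of $H_0$. Consider any coupling of one move of two walkers on $H_0$, which takes their distance from $m$ to $m'\ge m-2$.

Suppose that $1\le m\le g_0/2-3$. Each walker moves along the geodesic towards the other with probability $1/q$. If neither does, then $m'=m+2$. Hence
$$\mathbb E\,2^{-m'}\le2^{-m}(1/4+8/q)\le2^{-m-1}.$$
For larger $m$ we have $2^{-m'}\le\zeta:=2^{5-g_0/2}=O(N^{-c})$. So $\mathbb E\,2^{-m'}\le2^{-m}+\zeta$ for every $m\ge0$.

Apply this to the two moves of a joint step, in a coordinate where the initial distance is largest. The event $i_1=i_1'$ is possible only if that distance is at most $4$. In that case the first move gains at least $2^{-5}$. □

**Large scales.** Put $L=\log^3N$. Let $F(x)=x-x^2/R$ on $[0,R/2]$, and $F(x)=R/4$ for $x\ge R/2$. Then $0\le F'\le1$ and $xF'(x)\le F(x)$, and
$$F(y)\ge F(x)+F'(x)(y-x)-(y-x)^2/R\qquad(x,y\ge0).\tag{15}$$
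For $e\in X\times X$ with $|e|\le R+3$, put
$$\Phi(e)=\sum_{j\in D(e)}h_j(i),\qquad\Psi(e)=\sum_{j\in D(e)}\big(h_j(i)+h_j(i')-1\big).$$
For larger $|e|$, put $\Phi(e)=\Psi(e)=|e|$. Both functions are within $2B$ of $|e|$, and $|\Phi-\Psi|\le B$. Each therefore changes by $O(\log N)$ in one step, and the last term of (15) is $O(\log^2N/N)$ for such a change. If $|e|>R$, then $F'(\Phi(e))=F'(\Psi(e))=0$. Define a cost $U$, zero on the diagonal, by
$$U(e)=\begin{cases}L+F(\Phi(e))&\text{on aligned pairs},\\ L+F(\Psi(e))+L^3\omega(e)&\text{on misaligned pairs}.\end{cases}$$

**Lemma 8 (A subsolution at large scales).** *$TU>\rho U$ on all misaligned pairs and on all aligned pairs with $|e|\ge3$.*

*Proof.* Fix a joint step, and write $D=D(e)$ when $|e|\le R$.

*Aligned pairs.* Since $|e|\ge3$, the outcome is not diagonal. Since $L^3/2\ge B$, it satisfies $U(e_1)\ge L+F(\Phi(e_1))$.

Suppose that $|e|\le R$. Compare $\Phi(e_1)$ with $\sum_{j\in D\setminus\{l\}}h_j(i_1)$, whose mean is $\rho\Phi(e)$ by (5). If $l=l'$, then $\Phi(e_1)$ is at least this sum. If $l\ne l'$, the difference is at least
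$$0.95\,\mathbf 1_{l\in D(e_1)}-1.05\,\mathbf 1_{l'\notin D(e_1)},$$
which has positive conditional mean by (∗). Hence $\mathbb E\,\Phi(e_1)\ge\rho\Phi(e)$. Now (15) and $xF'(x)\le F(x)$ give
$$\mathbb E\,F(\Phi(e_1))\ge\rho F(\Phi(e))-O(\log^2N/N).$$
This also holds when $|e|>R$, where the derivative vanishes. Consequently
$$\mathbb E\,U(e_1)-\rho U(e)\ge\kappa L-O(\log^2N/N)>0 .$$

*Misaligned pairs.* Suppose first that $|e|\le R$, and let $\Psi^\circ=\sum_{j\in D}(h_j(i_1)+h_j(i_1')-1)$. By (5),
$$\mathbb E\,\Psi^\circ\ge\Psi(e)-2.1R/N+0.95\,\mathbb E[\mathbf 1_{l\in D}+\mathbf 1_{l'\in D}].$$
The sums $\Psi(e_1)$ and $\Psi^\circ$ differ only in the terms at $l$ and $l'$, and every term lies in $[0.9,1.1]$. Consider
$$Z=\Psi(e_1)-\Psi^\circ+0.95(\mathbf 1_{l\in D}+\mathbf 1_{l'\in D}).$$
If $l=l'$, then $Z\ge(1.9-1.1)\mathbf 1_{l\in D}\ge0$. If $l\ne l'$, then by (∗) each of $l,l'$ contributes at least $0.89$ to the conditional mean of $Z$. Indeed, it contributes at least $0.9(1-1/Q)$ if it lies outside $D$, and at least $0.95-1.1/Q$ if it lies in $D$. By (14),
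$$\mathbb E\,\Psi(e_1)\ge\Psi(e)-0.01+1.78(1-1/q)\ge\Psi(e)+1 .$$
Thus (15) gives
$$\mathbb E\,F(\Psi(e_1))\ge F(\Psi(e))+F'(\Psi(e))-o(1),$$
and this again holds when $|e|>R$ as well. Every outcome, including a diagonal one, satisfies
$$U(e_1)\ge L+F(\Psi(e_1))+L^3\omega(e_1)-(L+B)\mathbf 1_{i_1=i_1'}.$$
We have $2^{-5}L^3\ge L+B$ and $L^3N^{-c}\to0$. Lemma 7 therefore yields
$$\mathbb E\,U(e_1)-\rho U(e)\ge\kappa F(\Psi(e))+F'(\Psi(e))-o(1),$$
uniformly in the pair and the step. If $\Psi(e)\le R/4$, the derivative is at least $1/2$. Otherwise the first term is at least $3\kappa R/16$, which is bounded away from zero. In both cases the right-hand side is positive for large $N$. □

**Small scales.** It remains to join $U$ to the prescribed values on $S$. For $J\subseteq[N]$ and a number $\eta\in(0,1)$, put
$$\sigma(J,i)=\Big(\sum_{j\in J}h_j(i)^2\Big)^{1/2}+\eta\,\mathbf 1_{|J|\ge2}.$$
This is increasing in $J$. We claim that, if $\eta$ is small enough,
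$$\mathbb E\,\sigma(J\setminus\{l\},i_1)>\rho\,\sigma(J,i)\qquad\text{for all }i\text{ and all }|J|\ge2.\tag{16}$$
By (5), the random vector $\xi=(\mathbf 1_{l\ne j}h_j(i_1))_{j\in J}$ has mean $\rho(h_j(i))_{j\in J}$. If $|J\setminus\{l\}|\ge2$ almost surely, (16) follows from $\mathbb E\|\xi\|\ge\|\mathbb E\xi\|$ and $\eta>\rho\eta$. Otherwise $|J|=2$, and with positive probability $\xi$ has exactly one nonzero coordinate. It is then not parallel to its mean, so $\mathbb E\|\xi\|>\|\mathbb E\xi\|$. Choosing $\eta$ below these finitely many positive gaps proves (16).

Let $u_1(e)=\sigma(D(e),i)$ on aligned pairs with $|e|\le R$, and let $u_1=0$ elsewhere.

**Lemma 9 (Sparse barrier).** *The cost $u=\max\{u_1,\,U/(2L)\}$ is a barrier.*

*Proof.* On aligned pairs with $|e|\le2$ we have $U/(2L)<0.95$. Hence $u=h$ on $S$. On aligned pairs with $2\le|e|\le R$ we have $u_1\ge0.95\sqrt2>1.3$. On all remaining pairs,
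$$u\ge\frac{\min\{L^3/2,\ R/4\}}{2L}>1.3 .$$

Let $e\notin S$ be a pair. If $u(e)=U(e)/(2L)$, then Lemma 8 applies to $e$, and $Tu(e)\ge TU(e)/(2L)>\rho u(e)$.

Otherwise $e$ is aligned, $2\le m:=|e|\le R$, and
$$\frac m{8L}\le\frac{U(e)}{2L}<u_1(e)\le2\sqrt m .$$
Thus $\sqrt m<16L$. In particular, $m+1\le R$, and $\sigma(J,\cdot)\le32L$ for every $J\subseteq D:=D(e)$. On every misaligned pair, on the other hand, $u\ge L^2/4\ge64L$.

Fix a joint step and condition on $l,l'$. If $l\ne l'$, the outcome is misaligned with probability at least $1/2$ by (14). The conditional mean of $u(e_1)$ is then at least $32L$. If $l=l'$, the outcome is either misaligned, or aligned with $D(e_1)\supseteq D\setminus\{l\}$ and $|e_1|\le R$. In either event $u(e_1)\ge\sigma(D\setminus\{l\},i_1)$. Together with (16), these bounds give
$$Tu(e)\ge\mathbb E\,\sigma(D\setminus\{l\},i_1)>\rho u(e).\qquad□$$

*Proof of Theorem 3.* Choose $Q$ as in the proof of Theorem 2. Choose $q$ with $\theta\le\min\{1/40,\varepsilon/3\}$, and put $\nu=\lceil2/\varepsilon\rceil$. The sparse line code has $n=NQ^k$ rows and $n/Q$ columns, so $\log n=\Theta(N)$. Its incidence matrix has $q^\nu$ ones in each row and $\Delta=Qq^\nu$ ones in each column. Lemma 2 gives $s\le2\varepsilon/3$.

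By Lemma 1(c), at least half of $X\times X$ has $|e|>R$, and there $u\ge R/(8L)$. Lemma 5(c) now gives
$$\Lambda=O\Big(\frac{N_0\log N_0\cdot\log^3N}{N}\Big)=O\big(N^{-1+\varepsilon/2}\log^4N\big).$$
For large $N_0$ we therefore have $3\Lambda\le(\log n)^{-1+\varepsilon}$. Proposition 1 gives the eigen-pair of the binary matrix, and Proposition 2 gives the open sets. □
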